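# Annealed E2E-FS: End-to-End Feature Selection Is Near-Optimal on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Embedded feature selection methods train a mask together with a network, hoping to obtain the quality of a search over subsets from one training run. We prove that a variant of the E2E-FS method of Cancela, Bolón-Canedo and Alonso-Betanzos achieves this, in a minimax sense that is specific to each dataset. Let $\sigma_j$ be the largest value that the smallest eigenvalue of the Gram matrix takes on a set of $j$ features. Starting from any smooth network whose first layer has group norm $B$, the method returns a mask with exactly $M$ ones and increases the loss by $O(\sigma_{\lfloor M/48\rfloor}B^2/M)$. No convexity, incoherence or global optimization is needed. A matching lower bound holds for every Gram matrix. Consequently, with slightly more than $5k$ features, the worst-case excess loss of the method is within a constant factor of that of exhaustive search over $k$ features with retraining. For convex models we also match the best $k$-subset of each individual problem, using a number of features that does not depend on the large eigenvalues of the data.

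## 1 Introduction

Feature selection asks for a prescribed number of input variables on which a model still predicts well. A wrapper can solve this problem by retraining the model on every subset, at an exponential cost. An embedded method trains a continuous mask along with the model. E2E-FS [1] is a simple method of this kind: one penalty pushes the mask towards binary values, another fixes its sum, and their influence grows during training. The analysis in [1] shows that the mask has $M$ ones when both penalties vanish. It does not say whether the selected features are good.

Later guarantees for trainable masks take two forms. Sequential methods are shown to reproduce greedy selection on convex losses, one feature at a time [2, 3, 4]. For neural networks, consistency has been proved for global minimizers of a penalized loss [5]. Neither describes what a single run of local optimization achieves on a non-convex model.

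Outside mask training, the standard guarantee is Maurey's lemma [6, 7], which gives excess loss $O(\sigma_1B^2/M)$ and ignores redundancy among features. It has been refined through metric entropy [8, 9] and vector balancing [10]. Trained layers can also be compressed by linear algebra, with errors governed by an effective dimension [11]. For convex losses with restricted condition number $\kappa$, the best $k$-subset can be matched with $O(\kappa k)$ features [12]. Under a small-set expansion hypothesis, no smaller power of $\kappa$ is possible in general [13].

We introduce Annealed E2E-FS, which keeps the mask layer of [1] and changes its penalties and schedule. It has the following properties.

1. It applies to smooth non-convex models of any depth and width, and only needs approximate second-order stationary points, which perturbed gradient descent finds.
2. It replaces $\sigma_1$ in Maurey's bound by $\sigma_{\lfloor M/48\rfloor}$, which can be arbitrarily smaller (Theorem 1).
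3. This bound is optimal on every dataset, up to constants in the loss and in the number of features, even among methods with unlimited running time (Theorem 2).
4. For convex losses, it replaces the smoothness constant in $\kappa$ by $\sigma_{\lfloor M/48\rfloor}$ (Theorem 3).

To our knowledge, no optimality guarantee of this kind was known for a jointly trained mask.

Several ingredients are borrowed. Continuation is the idea behind graduated non-convexity [14]. Our initial penalty comes from the $k$-support norm and the Boolean relaxation [15, 16]. Our final penalty is related to the $\ell_{2/3}$ penalty that masks are known to induce [4]. Second-order conditions were used to bound the support of scalar $\ell_p$ minimizers in [17]. We also use restricted invertibility [18]. The new steps are a bound on the undecided features that does not depend on the width of the network, and a schedule along which the objective essentially does not increase.

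Section 2 states the problem. Section 3 gives the method and proves its guarantee, Section 4 compares it with exhaustive search, and Section 5 concludes.

## 2 Annealed E2E-FS Algorithm

Let $X\in\mathbb R^{N\times F}$ contain $N$ samples of $F$ features. Let $V\in\mathbb R^{F\times H}$ be the first layer of the model, with row $v_i$ attached to feature $i$, and let $\Theta$ collect the other parameters. The loss $\mathcal L_f(V,\Theta)$ is nonnegative and twice continuously differentiable.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|V\|_{2,1}=\sum_i\|v_i\|$. A matrix is *$M$-sparse* if it has at most $M$ nonzero rows. Masking the input by $\gamma$ amounts to setting $V=\gamma\circ W$, that is, $v_i=\gamma_iw_i$. For $M\le F$, the problem is

$$
\underset{\gamma,W,\Theta}{\text{minimize}}\quad \mathcal L_f(\gamma\circ W,\Theta)\qquad\text{subject to}\quad \gamma\in\{0,1\}^F,\quad\|\gamma\|_1=M. \tag{1}
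$$

For a positive semidefinite $G\in\mathbb R^{F\times F}$ with principal submatrices $G_S$, define

$$
\sigma_j(G)=\max_{|S|=j}\lambda_{\min}(G_S),
$$

and put $\sigma_j(G)=0$ for $j>F$. This sequence is nonincreasing, starts at $\max_iG_{ii}$, and vanishes beyond the rank. It is small when every set of $j$ features contains an approximate linear dependence.

**Assumption A** (with parameters $j,\sigma,\Lambda$). At every point where $\mathcal L_f\le\Lambda$, we have $\|\nabla_V\mathcal L_f\|\le L_0$ for a fixed $L_0$, and there is a positive semidefinite $G$, which may depend on the point, such that

$$
\nabla_V^2\mathcal L_f[A,A]\le\operatorname{tr}(A^\top GA)\quad\text{for all }A\in\mathbb R^{F\times H}, \tag{2}
$$

and $\sigma_j(G)\le\sigma$.

If one matrix $G$ satisfies (2) everywhere, then nonnegativity of the loss gives $L_0=(2\Lambda\|G\|_{\rm op})^{1/2}$.

The main example is a fully connected first layer. If the loss of each sample has Hessian at most $\beta I$ in the pre-activations of that layer, we can take $G=\beta X^\top X/N$. Weight decay $\frac\mu2\|V\|^2$ adds $\mu I$. For other architectures, such as convolutional networks, we can take $H=1$ and let $V$ be a trainable gain on each input.

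The algorithm starts from any model $(V^0,\Theta^0)$, for instance one trained on all features. Put $B=\|V^0\|_{2,1}$. For real $m>0$, we measure how far $V$ is from being $m$-sparse by

$$
\Omega_m(V)=\min\Big\{\sum_i\Big(\frac1{\gamma_i}-1\Big)\|v_i\|^2:\ \gamma\in[0,1]^F,\ \|\gamma\|_1\le m\Big\}. \tag{3}
$$

Here a zero row contributes zero, and a nonzero row requires $\gamma_i>0$.

If $V$ is $m$-sparse, the indicator of its support is a minimizer and $\Omega_m(V)=0$. Otherwise the minimizer is $\gamma_i=\min(1,\|v_i\|/\theta)$, where $\theta$ makes $\|\gamma\|_1=m$. In that case $\theta\le\|V\|_{2,1}/m$. Hence

$$
\Omega_m(V)\le\frac{\|V\|_{2,1}^2}{m},\qquad \Omega_{cm}(V)\le\frac{\Omega_m(V)}c\quad(c\ge1). \tag{4}
$$

The second inequality follows by replacing $\gamma_i$ with $\min(1,c\gamma_i)$.

We will deform the soft mask in (3) into a feasible mask for (1), while training all parameters together.

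## 3 Annealed E2E-FS Implementation

### 3.1 Annealed E2E-FS using weighted penalties

Choose an integer $j\ge1$ and real numbers $\sigma>0$, $m>0$ and $D\ge j+1$. For $t\in[0,1]$, set

$$
\alpha=t^3,\qquad M_t=\big((2m)^{1/3}+D^{1/3}t\big)^3.
$$

Choose $\lambda$ and the integer $M$ so that

$$
\lambda\ge\frac{\sigma M_1}{\big(\sqrt{D-1/2}-\sqrt j\big)^2},\qquad M\ge M_1+4D. \tag{5}
$$

The *default parameters* $m=2j$, $D=4j$, $\lambda=48\sigma$ and $M=48j$ satisfy (5), because $M_1=32j$ and $32/(\sqrt{3.5}-1)^2<48$. Finally, put

$$
E=\mathcal L_f(V^0,\Theta^0)+\frac\lambda2\Omega_m(V^0),\qquad\Lambda=E+1.
$$

We parametrize the mask by $\gamma_i=\sin^2u_i$ and train $z=(u,W,\Theta)$, without constraints, on

$$
J_t(z)=\mathcal L_f(\gamma\circ W,\Theta)+\frac\lambda2\sum_i(1-\gamma_i)(\gamma_i+\alpha)\|w_i\|^2+\Lambda\Big(1+\frac{\|\gamma\|_1-M_t}{m}\Big)_+^4. \tag{6}
$$

We call the last two terms the *binarization term* and the *budget term*. A point is *$\eta$-stationary* if $\|\nabla J_t\|\le\eta$ and $\nabla^2J_t\succeq-\eta I$. Given $t_0\in(0,1)$, $T$ and $\eta$, a run has three steps.

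1. Take the mask $\gamma$ described after (3) for $V^0$. Set $\Theta=\Theta^0$ and $w_i=v_i^0/\gamma_i$, with $w_i=0$ on zero rows.
2. For $n=0,\dots,T$, put $t_n=t_0+n(1-t_0)/T$. Move to any $\eta$-stationary point $z_n$ of $J_{t_n}$ at which $J_{t_n}$ is no larger than at the current point.
3. Keep the $M$ rows of $V=\gamma\circ W$ with largest norm, and call the result $\widehat V$. Return the mask of these rows, the weights $\widehat V$, and the current parameters $\widehat\Theta$.

Step 2 is always possible. For small $c>0$, a minimizer of $J_t(z)+c\|z-z_{\rm current}\|^2$ qualifies.

**Complexity:** The mask adds $F$ parameters, and step 2 can be carried out with gradients alone. We use the following result of Jin et al. [19]. For a function on $\mathbb R^n$ that is bounded below and has Lipschitz gradient and Hessian, perturbed gradient descent finds an $\eta$-stationary point with probability at least $1-p$. The number of steps is polynomial in the Lipschitz constants, the initial optimality gap, $1/\eta$ and $\log(n/p)$. By its stopping rule, the returned value is at most the initial value.

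Suppose that $\mathcal L_f$ is $C^3$, and that $\|V\|$ and the first three derivatives of $\mathcal L_f$ are at most $L_1$ on $\{\mathcal L_f\le\Lambda+1\}$. Any positive weight decay bounds $\|V\|$ there. On $\{J_t\le\Lambda+1\}$, we have $\|w_i\|\le2L_1$ if $\gamma_i\ge1/2$, and $\|w_i\|^2\le4(\Lambda+1)/(\lambda t_0^3)$ otherwise. So the first three derivatives of $J_t$ are polynomially bounded on that set.

Apply [19] to $\psi\circ J_t$, where $\psi$ is smooth and nondecreasing, equals the identity below $\Lambda$, and is constant above $\Lambda+1$. We show below that every stage starts strictly below $\Lambda$, so the output is $\eta$-stationary for $J_t$ itself. With the tolerances of Theorem 1, the whole run takes polynomially many gradient steps.

**Implementation details:** The penalties of [1] are $\mathcal L_{1-2}=\sum_i\gamma_i(1-\gamma_i)$ and a multiple $\mathcal L_M$ of $|M-\|\gamma\|_1|$. Objective (6) departs from them for three reasons.

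1. *A large weight can undo a small mask value.* We therefore multiply each term of $\mathcal L_{1-2}$ by $\|w_i\|^2$. At $\alpha=0$ this gives the sum in (3).
2. *Many features can share small mask values.* The moving parameter $\alpha$ makes such configurations unstable when the features are redundant.
3. *Raising $\alpha$ raises the objective.* We let the budget $M_t$ grow fast enough to cancel the increase.

**Proof of Convergence:** Suppose that Assumption A holds. We write $Q$ for a quantity, which may change from line to line, bounded by a fixed polynomial in $F,1/m,\lambda,1/\lambda,\Lambda,L_0$ and $1/t_0$.

In Lemmas 1, 2 and 4, $t\in[t_0,1]$ and $z$ is an $\eta$-stationary point with $J_t(z)\le\Lambda$. Let $\nu$ be the derivative of the budget term with respect to $\|\gamma\|_1$. All three terms of (6) are nonnegative, so

$$
\mathcal L_f\le\Lambda,\qquad\|\gamma\|_1\le M_t,\qquad(1-\gamma_i)\|w_i\|^2\le\frac{2\Lambda}{\lambda t_0^3},\qquad0\le\nu\le\frac{4\Lambda}m. \tag{7}
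$$

Define

$$
y_i=2\alpha+(1-\alpha)\gamma_i,\qquad \ell_i=\alpha^2/y_i^2.
$$

Then $y_i\ge\max(\gamma_i,2\alpha)$ and $\ell_i\le1/4$.

**Lemma 1.** *For every $i$,*

$$
\frac\lambda2(1-\gamma_i)\|w_i\|^2\le\nu\,\frac{\gamma_i(1-\gamma_i)}{y_i}+Q\eta.
$$

*Proof.* Take the direction $\dot u_i=\frac12\sin u_i\cos u_i$, $\dot w_i=-(1-\gamma_i)w_i$. Its norm is at most $Q$ by (7). It gives $\dot\gamma_i=\gamma_i(1-\gamma_i)$ and $\dot v_i=0$, so

$$
\dot J_t=\nu\gamma_i(1-\gamma_i)-\frac\lambda2(1-\gamma_i)y_i\|w_i\|^2.
$$

This is at least $-Q\eta$. Divide by $y_i\ge2t_0^3$. ∎

Fix $\zeta\in(0,1/2)$, and call a feature *undecided* if it belongs to

$$
U=\{i:\ \zeta\le\gamma_i\le1-\zeta,\ \|w_i\|\ge\zeta\}.
$$

For nonnegative weights $s$, define the effective dimension

$$
d(s)=\operatorname{tr}\big(C(C+I)^{-1}\big),\qquad C=\lambda^{-1}\operatorname{diag}(s)^{1/2}G\operatorname{diag}(s)^{1/2}.
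$$

**Lemma 2.** *Let $G$ satisfy (2) at $z$. Put $s_i=\gamma_i^2/(y_i-\alpha)$ for $i\in U$, and $s_i=0$ otherwise. Then $s_i\le\gamma_i$. If $\eta$ is below a fixed inverse polynomial in $Q$ and $1/\zeta$, then*

$$
\sum_{i\in U}\ell_i\le d(s)+\frac12.
$$

*Proof.* The first claim follows from $y_i-\alpha=\gamma_i+\alpha(1-\gamma_i)$. For the second, assume that $U$ is nonempty and restrict all row indices to $U$.

In the coordinates $(\gamma_i,v_i)$, feature $i$ contributes $\frac\lambda2(\phi(\gamma_i)-1)\|v_i\|^2$ to the binarization term, where $\phi(\gamma)=\alpha/\gamma^2+(1-\alpha)/\gamma$. At $\gamma_i$,

$$
\phi_i=\frac{y_i-\alpha}{\gamma_i^2}=\frac1{s_i},\qquad\phi_i'=-\frac{y_i}{\gamma_i^3},\qquad\phi_i''=\frac{2(y_i+\alpha)}{\gamma_i^4},\qquad\frac{\phi_i\phi_i''}{2(\phi_i')^2}=1-\ell_i. \tag{8}
$$

Consider the curve $z(r)$ through $z$ on which $\gamma_i(r)=\gamma_i+r\xi_i$ and $v_i(r)=v_i+ra_i$ for $i\in U$, with everything else fixed. If $\sum_i\xi_i=0$, the budget term is constant on this curve. Let $A$ have rows $a_i$. Using (2) and discarding the term $-\lambda\|A\|^2$, we obtain

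$$
\frac{d^2J_t}{dr^2}\Big|_{r=0}\le\operatorname{tr}(A^\top G_UA)+\lambda\sum_i\Big(\phi_i\|a_i\|^2+2\phi_i'\xi_i\langle v_i,a_i\rangle+\frac12\phi_i''\xi_i^2\|v_i\|^2\Big).
$$

Let $\bar V$ have the unit rows $\bar v_i=v_i/\|v_i\|$. Substitute $a_i=\sqrt{s_i}\,\tilde a_i$ and $\chi_i=|\phi_i'|\sqrt{s_i}\,\|v_i\|\,\xi_i$. By (8), the right side divided by $\lambda$ becomes

$$
\operatorname{tr}\big(\tilde A^\top(C+I)\tilde A\big)-2\sum_i\chi_i\langle\bar v_i,\tilde a_i\rangle+\sum_i(1-\ell_i)\chi_i^2.
$$

Choose $\tilde A=(C+I)^{-1}\operatorname{diag}(\chi)\bar V$, which is the best response of the first layer to the change of mask. With $P=C(C+I)^{-1}$, the last display equals $\chi^\top R\chi$, where

$$
R=P\odot(\bar V\bar V^\top)-\operatorname{diag}(\ell)
$$

and $\odot$ is the entrywise product. The condition $\sum_i\xi_i=0$ says that $\chi$ is orthogonal to a fixed unit vector $\omega$.

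Now let $\|\chi\|=1$. Then $\|A\|\le1$. Since $|\phi_i'|\sqrt{s_i}\ge\sqrt{y_i}/\gamma_i^2\ge1$ and $\|v_i\|\ge\zeta^2$, we also have $|\xi_i|\le\zeta^{-2}$. The curve is given by $w_i(r)=v_i(r)/\gamma_i(r)$ and a local inverse of $\sin^2$. As $\gamma_i\in[\zeta,1-\zeta]$ and $\|w_i\|^2\le Q/\zeta$, the quantity $\|\dot z\|^2+\|\ddot z\|$ is polynomially bounded in $Q$ and $1/\zeta$. Stationarity gives

$$
\frac{d^2J_t}{dr^2}\Big|_{r=0}=\nabla^2J_t[\dot z,\dot z]+\langle\nabla J_t,\ddot z\rangle\ge-\eta\big(\|\dot z\|^2+\|\ddot z\|\big)\ge-\frac\lambda{4F}
$$

for $\eta$ as in the statement. Thus $\chi^\top R\chi\ge-1/(4F)$ for every unit $\chi\perp\omega$.

By the Schur product theorem, $\omega^\top R\omega\ge-\max_i\ell_i\ge-1/4$. Summing over an orthonormal basis that contains $\omega$ gives $\operatorname{tr}R\ge-1/2$. The rows of $\bar V$ have unit norm, so $\operatorname{tr}R=d(s)-\sum_i\ell_i$. ∎

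The width $H$ disappears when we take the trace.

The same computation applies to the original penalties. Take a local minimum of $\mathcal L_f+\frac\lambda2\|W\|^2$ plus nonnegative multiples of $\mathcal L_{1-2}$ and $\mathcal L_M$. Weight decay corresponds to $\phi$ with $\alpha=1$, while $\mathcal L_{1-2}$ is concave and $\mathcal L_M$ is constant on our curve. Hence any set $U$ of features with fractional masks and nonzero weights satisfies $|U|\le4\operatorname{rank}(G_U)+1$. This is consistent with the observation in [1] that redundant features tend to be removed first.

**Lemma 3.** *For every positive semidefinite $G$ and all $s\ge0$ with $\sum_is_i\le M_1$,*

$$
\sqrt{d(s)}\le\sqrt j+\sqrt{M_1\sigma_j(G)/\lambda}.
$$

*Proof.* We use the theorem of Spielman and Srivastava [18]. If a nonzero matrix $Z$ has $n$ columns and $0<c<1$, then some set of at least $\lfloor c^2\|Z\|^2/\|Z\|_{\rm op}^2\rfloor$ columns has a Gram matrix with smallest eigenvalue at least $(1-c)^2\|Z\|^2/n$.

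Assume $d=d(s)>j$. By continuity, we may take $s_i=n_i/q$ with integers $n_i$ and $q$. Write $G$ as the Gram matrix of vectors $g_i$, and put $\Sigma=\sum_is_ig_ig_i^\top$. Let $Z$ contain $n_i$ copies of the column $q^{-1/2}(\Sigma+\lambda I)^{-1/2}g_i$ for each $i$. Then $ZZ^\top=\Sigma(\Sigma+\lambda I)^{-1}$. So $\|Z\|_{\rm op}\le1$ and $\|Z\|^2=d$, and $Z$ has at most $qM_1$ columns.

Taking $c=\sqrt{j/d}$ gives $j$ columns whose Gram matrix has smallest eigenvalue at least $(\sqrt d-\sqrt j)^2/(qM_1)$. These columns are linearly independent, so they come from a set $S$ of $j$ distinct features. Their Gram matrix is at most $G_S/(q\lambda)$. Therefore $\sigma_j(G)\ge\lambda(\sqrt d-\sqrt j)^2/M_1$. ∎

**Lemma 4.** *For $\eta$ as in Lemma 2, we have $\sum_{i\in U}\ell_i\le D$ and $\partial_tJ_t(z)\le Q(\zeta+\eta)$.*

*Proof.* By (7), $\sum_is_i\le M_1$. Lemma 3 and (5) give $d(s)\le D-1/2$, so Lemma 2 gives the first claim.

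For the second, differentiate (6):

$$
\partial_tJ_t(z)=3t^2\sum_i\frac\lambda2(1-\gamma_i)\|w_i\|^2-3\nu M_t^{2/3}D^{1/3}. \tag{9}
$$

If $i\notin U$, then $\gamma_i(1-\gamma_i)\le\zeta$ or $\|w_i\|<\zeta$. Its term in the sum is at most $Q(\zeta+\eta)$, by Lemma 1 in the first case and directly in the second.

If $i\in U$, its term is at most $\nu\gamma_i/y_i+Q\eta$. Since $\gamma_i/y_i\le1$ and $\alpha^{2/3}=t^2$, Hölder's inequality gives

$$
\sum_{i\in U}\frac{\gamma_i}{y_i}\le\sum_{i\in U}\Big(\frac{\gamma_i}{y_i}\Big)^{2/3}=t^{-2}\sum_{i\in U}\gamma_i^{2/3}\ell_i^{1/3}\le t^{-2}M_t^{2/3}D^{1/3}.
$$

The resulting multiple of $\nu$ cancels the last term of (9). ∎

**Theorem 1.** *Suppose that Assumption A and (5) hold, and let $0<\varepsilon<1$. There are choices of $1/t_0$, $T$ and $1/\eta$, polynomial in $F,B,1/m,\lambda,1/\lambda,\Lambda,L_0$ and $1/\varepsilon$, such that every run returns a mask with exactly $M$ ones and*

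$$
\mathcal L_f(\widehat V,\widehat\Theta)\le\mathcal L_f(V^0,\Theta^0)+\frac\lambda2\Omega_m(V^0)+\varepsilon.
$$

*With the default parameters, $M=48j$ and the loss increases by at most $12\sigma B^2/j+\varepsilon$.*

*Proof.* At initialization the budget term vanishes, because $\|\gamma\|_1\le m$ and $M_{t_0}\ge2m$. Moreover, $\|w_i\|\le B/m$ whenever $\gamma_i<1$. The initial objective is therefore at most $E+\lambda t_0^3FB^2/(2m^2)$. Choose $t_0$ to make this at most $E+\varepsilon/3$.

We prove by induction that

$$
J_{t_n}(z_n)\le E+\frac\varepsilon3+\frac{n\varepsilon}{3T}<\Lambda.
$$

The case $n=0$ follows from step 2. Given the bound for $n$, consider $J_t(z_n)$ for $t\in[t_n,t_{n+1}]$. The positive part in the budget term is nonincreasing in $t$, so it stays at most one. Together with (7), this gives $\partial_t^2J_t(z_n)\le Q$. By Lemma 4 and Taylor's theorem,

$$
J_{t_{n+1}}(z_{n+1})\le J_{t_{n+1}}(z_n)\le J_{t_n}(z_n)+\frac QT\Big(\zeta+\eta+\frac1T\Big).
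$$

Choose $\zeta$ and $1/T$, and then $\eta$, so that Lemma 2 applies and $Q(\zeta+\eta+1/T)\le\varepsilon/3$. This completes the induction.

At $t=1$ every $\ell_i$ equals $1/4$, so $|U|\le4D$. If $\zeta<1/F$, fewer than $M_1+1$ features have $\gamma_i>1-\zeta$. By (5), these two groups together contain at most $M$ features.

Every other feature has $\|w_i\|<\zeta$ or $\gamma_i<\zeta$. In both cases $\|v_i\|\le Q\zeta$, using (7) in the second. Step 3 keeps the largest rows, so $\|\widehat V-V\|\le Q\zeta$. We also require $\zeta$ to be small enough that $L_0\|\widehat V-V\|\le\varepsilon/3$.

On the segment from $V$ to $\widehat V$, the loss starts at no more than $E+2\varepsilon/3$, and its gradient is bounded by $L_0$ as long as the loss is at most $\Lambda$. It therefore never reaches $\Lambda$, and it ends at no more than $E+\varepsilon$. The last claim follows from (4). ∎

Nonsmooth networks, such as ReLU networks, can be handled by training on $\frac1{2N}\|X(V-V^0)\|^2$ and keeping $\Theta^0$. If the loss of each sample is $1$-Lipschitz in the pre-activations, Theorem 1 and the Cauchy–Schwarz inequality bound its average increase by $(24\sigma_j(X^\top X/N)B^2/j+2\varepsilon)^{1/2}$.

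## 4 Optimality Results

We now compare the method with exhaustive search, first in the worst case over models and then on individual convex problems. Table 1 summarizes the results.

*Table 1. Guarantees when $M$ features are kept. In the last two rows, $L$ and $\varrho$ are restricted smoothness and strong convexity constants. For least squares, $L\ge\sigma_1$.*

| Method | Models | Guarantee |
|---|---|---|
| Maurey sampling [6, 7] | smooth | excess $O(\sigma_1B^2/M)$ |
| Annealed E2E-FS | smooth | excess $O(\sigma_{\lfloor M/48\rfloor}B^2/M)$ |
| Any method | least squares | worst-case excess $\ge\sigma_{2M}B^2/(8M)$ |
| Regularized IHT [12] | convex | matches the best $k$-subset if $M\gtrsim kL/\varrho$ |
| Annealed E2E-FS | convex | matches the best $k$-subset if $M\gtrsim k\sigma_{\lfloor M/48\rfloor}/\varrho$ |

**Arbitrary datasets:** Fix a positive semidefinite $G$, and define

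$$
\mathcal E_k(G)=\sup\Big\{\inf_{V\ k\text{-sparse},\ \Theta}\mathcal L_f(V,\Theta)-\mathcal L_f(V^0,\Theta^0)\Big\}.
$$

The supremum is over losses of any width that satisfy (2) everywhere with this $G$, and over initial models with $B\le1$. This is the worst-case excess loss, on the given dataset, of a wrapper that tries every $k$-subset and retrains to global optimality.

**Lemma 5.** *Let $1\le k<j\le F$, and let $\mathcal L_f(V)=\frac12\|G^{1/2}(V-V^0)\|^2$. We can choose $V^0$ with $\|V^0\|_{2,1}\le1$ so that every $k$-sparse $V$ has loss at least*

*(a) $(j-k)\sigma_j(G)/(2j^2)$, if $H\ge j$;*

*(b) $\sigma_j(G)/(4j)$, if $j\ge3k+5k\ln(eF/k)/H$.*

*Proof.* Assume $\sigma_j=\sigma_j(G)>0$, and let $S$ attain it. Let $V^0$ be supported on $S$, with block $\Xi\in\mathbb R^{j\times H}$ satisfying $\|\Xi\|^2=1/j$. Then $\|V^0\|_{2,1}\le1$.

Write $Z_K$ for the columns of $G^{1/2}$ indexed by a set $K$. For $|K|=k$, let $\Pi_K$ be the orthogonal projection onto a $k$-dimensional subspace of $\mathbb R^j$ containing the range of $Z_S^+Z_K$, where $Z_S^+$ is the pseudoinverse. If $V$ is supported on $K$, projecting the residual onto the range of $Z_S$ gives

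$$
\mathcal L_f(V)\ge\frac12\|Z_S(Z_S^+Z_KV_K-\Xi)\|^2\ge\frac{\sigma_j}2\big(\|\Xi\|^2-\|\Pi_K\Xi\|^2\big).
$$

For (a), take $\Xi=[I\ \ 0]/j$, so that $\|\Pi_K\Xi\|^2=k/j^2$.

For (b), take $\Xi$ proportional to a standard Gaussian matrix. For a fixed $K$, the event $\|\Pi_K\Xi\|^2>\|\Xi\|^2/2$ has the form $Y_1>Y_2$, where $Y_1$ and $Y_2$ are independent chi-squared variables with $kH$ and $(j-k)H$ degrees of freedom. Its probability is at most

$$
\mathbb E\,e^{(Y_1-Y_2)/4}=3^{kH/2}(2/3)^{jH/2}<(eF/k)^{-k}.
$$

There are at most $(eF/k)^k$ sets $K$, so some $\Xi$ avoids all these events. ∎

**Theorem 2.** *For every positive semidefinite $G$ and every $k\ge1$,*

$$
\mathcal E_k(G)\ge\frac{\sigma_{2k}(G)}{8k},\qquad\mathcal E_{48k}(G)\le\frac{12\,\sigma_k(G)}k.
$$

*Moreover, for each $\delta\in(0,1]$ there is an integer $M=(5+O(\delta))k+O(1)$ with the following property. If $M\le F$, then for every loss satisfying (2) everywhere, every initial model and every $\varepsilon\in(0,1)$, Annealed E2E-FS with suitable parameters selects $M$ features and*

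$$
\mathcal L_f(\widehat V,\widehat\Theta)\le\mathcal L_f(V^0,\Theta^0)+576\,\delta^{-6}B^2\,\mathcal E_k(G)+\varepsilon.
$$

*Proof.* The first two bounds are Lemma 5(a) with $j=2k$ and Theorem 1 with $j=k$. They are trivial if $2k>F$ and $48k>F$, respectively. Whenever $\sigma_j(G)=0$, we apply Theorem 1 with an arbitrarily small $\sigma>0$.

For the last claim, take

$$
j=\lceil(1+\delta)k\rceil,\qquad D=(1+\delta)j+1,\qquad m=\delta^3D/2.
$$

Then $M_1=(1+\delta)^3D\le24j$ and $(\sqrt{D-1/2}-\sqrt j)^2\ge\delta^2j/6$. So (5) holds with $\lambda=144\sigma_j/\delta^2$ and $M=\lceil((1+\delta)^3+4)D\rceil$. By Theorem 1 and (4), the excess loss is at most $144\sigma_jB^2/(\delta^5j)+\varepsilon$. By Lemma 5(a), $\mathcal E_k(G)\ge\delta\sigma_j/(4j)$. ∎

Lemma 5(b) shows that wide layers are not essential. The bound is optimal up to constants once $H\ge\ln(eF/k)$. For $H=1$, it is optimal up to a logarithmic factor in the number of features.

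If the features have distribution $\mathcal N(0,G)$ and the loss is the expected squared error, the lower bounds also hold against all nonlinear predictors. Indeed, the conditional mean of a linear target given any subset of the features is linear.

**Convex models:** Now omit $\Theta$, and suppose that $\mathcal L_f$ is convex with an $L$-Lipschitz gradient. Suppose that Assumption A holds with the same $j$ and $\sigma$ for all $\Lambda$, and use the default parameters. Finally, suppose that the loss is $\varrho$-strongly convex, with $\varrho>0$, on every subspace of matrices supported on a fixed set of at most $48j+k$ rows. Evaluating (2) at $V=0$ shows that $\varrho\le\sigma$.

We first use Theorem 1 to extend strong convexity from sparse points to dense ones.

**Lemma 6.** *For every $V$ and every $k$-sparse $V^*$,*

$$
\mathcal L_f(V^*)\ge\mathcal L_f(V)+\langle\nabla\mathcal L_f(V),V^*-V\rangle+\frac\varrho8\|V^*-V\|^2-36\sigma\,\Omega_{2j}(V).
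$$

*Proof.* Let $h(Y)=\mathcal L_f(Y)-\mathcal L_f(V)-\langle\nabla\mathcal L_f(V),Y-V\rangle\ge0$. The function $h(Y)+\frac\varrho4\|Y-V\|^2$ vanishes at $V$. It satisfies Assumption A with $3\sigma/2$ in place of $\sigma$. Applying Theorem 1 to it, starting at $V$, gives a $48j$-sparse $Y$ with

$$
h(Y)+\frac\varrho4\|Y-V\|^2\le36\sigma\,\Omega_{2j}(V)+\varepsilon.
$$

Strong convexity between $Y$ and $V^*$, together with $h\ge0$ at their midpoint, gives $h(Y)+h(V^*)\ge\frac\varrho4\|Y-V^*\|^2$. Hence

$$
h(V^*)\ge\frac\varrho4\big(\|Y-V^*\|^2+\|Y-V\|^2\big)-36\sigma\,\Omega_{2j}(V)-\varepsilon.
$$

The bracket is at least $\|V^*-V\|^2/2$. Let $\varepsilon\to0$. ∎

We obtain the initial model by proximal gradient steps from $V_0=0$:

$$
V_{r+1}=\arg\min_V\ \langle\nabla\mathcal L_f(V_r),V\rangle+\frac L2\|V-V_r\|^2+\frac\varrho8\Omega_k(V). \tag{10}
$$

The function $\Omega_k(V)+\|V\|^2$ is convex, since it is the squared $k$-support norm of the row norms. So the objective in (10) is $(L-\varrho/4)$-strongly convex, and its minimizer is computed by the proximal routine of [15].

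**Theorem 3.** *Under these assumptions, let $j\ge240\,k\sigma/\varrho$. Run (10) for $n$ steps, and start Annealed E2E-FS from the iterate $V_r$, $1\le r\le n$, that minimizes $\mathcal L_f(V_r)+24\sigma\,\Omega_{2j}(V_r)$. It selects $48j$ features, and for every $k$-sparse $V^*$,*

$$
\mathcal L_f(\widehat V)\le\mathcal L_f(V^*)+\frac{L\|V^*\|^2}{2n}+\varepsilon.
$$

*Proof.* Put $\Delta_r=(L/2-\varrho/8)\|V_r-V^*\|^2$. Smoothness, strong convexity of (10) and $\Omega_k(V^*)=0$ give

$$
\mathcal L_f(V_{r+1})+\frac\varrho8\Omega_k(V_{r+1})\le\mathcal L_f(V_r)+\langle\nabla\mathcal L_f(V_r),V^*-V_r\rangle+\frac L2\|V^*-V_r\|^2-\Delta_{r+1}.
$$

By Lemma 6, the right side is at most

$$
\mathcal L_f(V^*)+36\sigma\,\Omega_{2j}(V_r)+\Delta_r-\Delta_{r+1}.
$$

By (4), $\frac\varrho8\Omega_k\ge\frac{\varrho j}{4k}\Omega_{2j}\ge60\sigma\,\Omega_{2j}$. Summing over $r$ and using $V_0=0$, we obtain

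$$
\sum_{r=1}^n\big(\mathcal L_f(V_r)+24\sigma\,\Omega_{2j}(V_r)-\mathcal L_f(V^*)\big)\le\frac L2\|V^*\|^2.
$$

The chosen iterate has the smallest term of this sum. Apply Theorem 1 with $\lambda/2=24\sigma$ and $m=2j$. ∎

The smoothness constant now affects only the running time. This does not contradict [13], because $\sigma/\varrho$ can be as large as the condition number.

**Examples:** Three least squares problems show the size of the gains.

1. *Latent factors.* Let $G=G_0+G_1$, where $G_0$ has bounded condition number and $G_1\succeq0$ has rank $r$. Then $\sigma_j\le\lambda_{\max}(G_0)$ for $j>r$, and we can take $\varrho=\lambda_{\min}(G_0)$. Theorem 3 needs $O(k+r)$ features, however strong the factors are. The sample complexity of related models is studied in [20].

2. *Samples of a random walk.* Let $G_{ab}=\min(a,b)/F$. Among any $j\ge2$ indices, two are within distance $F/(j-1)$, so $\sigma_j\le1/j$, whereas $\sigma_1=1$. Theorem 1 gives excess loss $O(B^2/M^2)$ in place of $O(B^2/M)$. Here $\varrho$ is of order $1/F$, so Theorem 3 needs $O(\sqrt{kF})$ features, while $\kappa k$ exceeds $F$.

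3. *Comparison with the group Lasso.* Let $X$ have the columns $x_{ab}=(e_a-e_b)/\sqrt2$, for $1\le a<b\le r+1$. Let the target be the projection $\Pi$ onto their span, and consider $\frac12\|XV-\Pi\|^2+\tau\|V\|_{2,1}$. For $0<\tau<1$, the rows $v_{ab}=2(1-\tau)x_{ab}/(r+1)$ satisfy the optimality conditions, with residual $\tau\Pi$. Every minimizer has this residual, so its rows are multiples of the $x_{ab}$, and the off-diagonal entries of $XV$ determine them. For $\tau\ge1$ the minimizer is zero. The group Lasso thus keeps all $r(r+1)/2$ features or none. Since $\sigma_{r+1}=0$, Annealed E2E-FS, started from an exact fit, reaches arbitrarily small loss with $O(r)$ features.

## 5 Conclusion

One annealed training run with a mask of length $F$ attains, on every dataset and up to constants, the worst-case guarantee of exhaustive feature selection. Both are governed by the sequence $\sigma_j$. For convex models, the same sequence gives a comparison with the best subset of each individual problem.

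The theorems concern the loss being optimized and the modified objective (6). They do not cover the normalized-gradient schedule of [1]. The constants and polynomial tolerances have not been optimized, and we report no experiments.

Three questions remain: 1) whether local training can reduce the factor $5$ in Theorem 2 to $1+\delta$; 2) whether similar guarantees can exploit nonlinear dependences among the features; and 3) whether joint training of nonsmooth networks can be analyzed without a quadratic surrogate.
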